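# How Training Fails to Start: Width Linear in Depth Is Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanin and Rolnick identified two failure modes for early training in deep ReLU nets. Both are avoided by He initialization together with a small sum of reciprocal layer widths. We prove that a network can avoid both and still fail to start training. Consider a bias-free net of width $n$ and depth between $n^{44/45+\varepsilon}$ and $n$, trained by gradient flow on a single example. With probability tending to $1/2$, it does worse than the zero function until time $\exp(n^{\varepsilon/2})$. The activation lengths are well behaved at initialization, and training itself makes them vanish. Thus the theorem of Du and Hu, that nearly linear width suffices for deep linear nets, has no analogue for gradient flow on ReLU nets. For nets with narrower final layers, we prove the same failure on whole data sets and for gradient descent with small steps.

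## 1 Introduction

Hanin and Rolnick [13] asked which deep ReLU nets are able to start training. They isolated two obstacles, both visible at initialization:

- **(FM1)** The mean squared length of the activations is exponentially large or small in the depth.
- **(FM2)** The lengths fluctuate widely from layer to layer.

They proved that weights of variance $2/\text{fan-in}$ [14] remove FM1, and that FM2 is governed by the sum $\sum_j 1/n_j$ of reciprocal widths. From experiments they concluded that, once both are avoided, depth need not delay the start of training. For constant width, this suggests taking the width proportional to the depth.

We show that this conclusion fails for large networks, because of a third obstacle:

- **(FM3)** The output starts with the wrong sign, and training shrinks the activations to nearly zero before it can correct the sign.

Our contributions are as follows.

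- **Width linear in depth does not guarantee that training starts.** FM3 occurs with probability tending to $1/2$ at width $n$ and depth $n^{0.98}$, where $\sum_j1/n_j\to0$. It lasts for a superpolynomial time, even with one training example.
- **FM3 also occurs on data sets.** With narrower final layers, and still $\sum_j1/n_j\to0$, it occurs for any fixed number of examples with nonnegative labels.
- **The direction of the activations is rigid.** Changing the weights by a total Frobenius norm $R$ moves this direction within a set of Gaussian width at most about $\sqrt n\,R^{3/4}$. This worst-case bound does not grow with the depth.
- **The length of the activations is easy to change.** We prove a lower bound on the gradient throughout a ball around the initialization. It improves on the bound given by homogeneity by a power of $n$.

## 2 Related Work

The closest work on training time concerns linear nets. Du and Hu [8] proved that gradient descent converges at a depth-independent rate once the width exceeds the depth by logarithmic and data-dependent factors. They suggested that this might indicate the width needed by nonlinear nets. Shamir [21] proved an exponential lower bound at width one, where the difficulty of changing the sign of the output already appears. Hu, Xiao and Pennington [15] proved a superpolynomial lower bound when the width is polynomially smaller than the depth. Very deep and narrow ReLU nets can also be dead at initialization [18]. In all these lower bounds, $\sum_j1/n_j$ diverges.

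For ReLU nets, convergence is known when the width is a high power of the depth [1, 26]. Hanin and Nica [12] showed that the ratio of depth to width controls the fluctuations of the tangent kernel at initialization. We know of no earlier superpolynomial lower bound on the time to fit a fixed data set from He initialization when this ratio tends to zero.

Several of our tools come from elsewhere. The contraction of the angle between two fixed inputs is well known [16, 19], and the resulting decorrelation of gradients was studied in [4]. Uniform estimates over sets of inputs appear in [7, 9, 19], with bounds or width requirements that grow with the depth. The sign symmetry that replaces ReLU gates by independent coins is from Hanin and Nica [11]. The Gaussian form of the Wills functional is due to Vitale [25], and its relation to covering numbers and local widths is developed by Mourtada [20]. We use Gordon's inequality [10] on exponential moments, in the spirit of Stojnic's lifted comparisons [22]. Finally, training with injected noise, as in [23], is a different process, and our lower bounds do not apply to it.

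## 3 Results

We first state the results informally and describe the mechanism. Throughout, $M_j$ is the squared length of the activations in layer $j$, divided by the width of that layer.

### 3.1 FM3 at Constant Width

Take width $n$, depth $d=o(n)$ and $M_0=1$. At initialization $M_j$ is a martingale [13], with variance $(1+5/n)^j-1$ for Gaussian weights. Hence $\max_j|M_j-1|\to0$ in probability, and neither FM1 nor FM2 occurs.

**Theorem 1 (FM3 at constant width (informal)).** *Let $n^{44/45+\varepsilon}\le d\le n$, and train all layers by gradient flow on one example. With probability tending to $1/2$, the loss stays above that of the zero function until time $\exp(n^{\varepsilon/2})$. During this period, $M_d\le t^{-2}$ at time $t$.*

Theorem 3 is the precise statement. The probability $1/2$ is optimal: with the square loss, an output that starts with the correct sign converges exponentially fast.

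### 3.2 FM3 for Data Sets and Gradient Descent

**Theorem 2 (FM3 with narrower final layers (informal)).** *There are architectures with $\sum_j1/n_j\to0$ for which FM3 occurs, with probability tending to $1/2$, on every data set of bounded size with labels in $[0,1]$. This holds for every subgradient flow, and for gradient descent with sufficiently small steps.*

Theorem 4 is the precise statement.

### 3.3 Lengths Versus Directions

The output is the length of the last hidden layer times a linear function of its direction. When the sign is wrong, the loss can be reduced either by turning the direction or by shrinking the length.

Linearizing at initialization suggests that all $d$ layers help to turn the direction, so that a displacement of order $(nd)^{-1/2}$ corrects the sign. But ReLU layers contract angles, and so erase the turning done by earlier layers. We prove that a displacement of nearly $n^{-2/3}$ is needed, even at depth $n$.

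Changes of length are never erased, since ReLU is homogeneous. We prove that, while the sign is wrong, the logarithm of the excess loss falls at a rate $\Gamma\gg\sqrt d$ per unit distance travelled. When $d$ is close to $n$, the product $\Gamma n^{-2/3}$ is a positive power of $n$. The flow then spends almost all of its excess loss before it has moved far enough to correct the sign, and it stalls.

The main difficulty is that the displacement depends on the random weights, so both estimates must hold uniformly over a ball. The key step is that about $k$ layers compress all the reachable activations into $e^{o(n/k)}$ very small cells. Events concerning one cell and the next $k$ layers fail with probability $e^{-cn/k}$, which permits a union bound.

## 4 Notation

Write $\sigma=\mathrm{ReLU}$. A net with widths $n_0,\dots,n_d$ and parameters $\theta=(W_1,\dots,W_d,V)$ computes
$$x_j=\sigma(W_jx_{j-1}),\qquad f=Vx_d,\qquad M_j=|x_j|^2/n_j .$$
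There are no biases. We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm, and we put $\hat x=x/|x|$.

**Definition 1 (Random nets).** At the initialization $\theta_0$, all weights are independent centered Gaussians of variance $2/\text{fan-in}$. Inputs are deterministic, with $n_0=n$ and $M_0=1$. We put $\mathbb B_R=\{\theta:|\theta-\theta_0|\le R\}$. A *He matrix* is an $n\times n$ matrix with independent $N(0,2/n)$ entries.

Let $\mathcal L(\theta)\ge0$ be the training loss. Let $\mathcal G(\theta)$ be the set of gradients that backpropagation can return when each occurrence of $\sigma'(0)$ is given an arbitrary value in $[0,1]$. Put $|\partial\mathcal L|(\theta)=\min\{|G|:G\in\mathcal G(\theta)\}$. As is usual for nonsmooth functions [2], we define the flow by energy dissipation.

**Definition 2 (Gradient flow).** A gradient flow is a locally absolutely continuous curve $\theta_t$, starting at $\theta_0$, such that for almost every $t$,
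$$-\frac{d}{dt}\mathcal L(\theta_t)\ \ge\ \frac12|\dot\theta_t|^2+\frac12|\partial\mathcal L|(\theta_t)^2. \tag{1}$$

Along an absolutely continuous curve, a pre-activation has zero derivative almost everywhere on its zero set. Hence, for almost every $t$,
$$\frac{d}{dt}\mathcal L(\theta_t)=\langle G,\dot\theta_t\rangle\quad\text{for all }G\in\operatorname{conv}\mathcal G(\theta_t). \tag{2}$$
In particular, every solution of $\dot\theta\in-\mathcal G(\theta)$ is a gradient flow.

Gradient flows exist for all time. To see this, replace $\sigma(y)$ by $h\log(1+e^{y/h})$. The classical flows of the smoothed nets satisfy the corresponding energy identity, so they are equicontinuous as $h\to0$. Every subsequential limit satisfies the integrated form of (1), by Fatou's lemma and lower semicontinuity of $\int|\dot\theta|^2$.

For a bounded set $A\subset\mathbb R^n$ and a standard Gaussian vector $\zeta$, define the Gaussian width and the *size* by
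$$w(A)=\mathbb E\sup_{x\in A}\langle\zeta,x\rangle,\qquad \operatorname{sz}(A)=\frac{w(A)}{\sqrt n}+\operatorname{diam}(A)^2 .$$
The letters $c,C$ denote positive absolute constants, and $n$ is always sufficiently large. **We write $X\lesssim Y$ for $X\le(\log n)^CY$.**

## 5 Formal statements

Fix an output dimension and a nonnegative convex $C^1$ function $\ell$ of the output, with $\nabla\ell(0)\ne0$. Examples are the square loss with a nonzero target, the logistic loss and cross-entropy. Except in Theorem 4, all hidden widths equal $n$, there is one input, and $\mathcal L=\ell(f)$.

**Theorem 3.** *Fix $\varepsilon>0$ and let $n^{44/45+\varepsilon}\le d\le n^{11/10}$. With probability at least $1/2-o(1)$, every gradient flow satisfies*
$$\mathcal L(\theta_t)>\ell(0)\quad\text{and}\quad M_d(\theta_t)\le t^{-2}\qquad\text{for all }0<t\le\exp(n^{\varepsilon/2}).$$
*Conversely, let $\ell(f)=\frac12(f-1)^2$ and suppose the initial output $f_0$ is positive. Put $b=\min(f_0,1/f_0)$, and let $V_0$ be the initial output layer. Then every gradient flow satisfies*
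$$\mathcal L(\theta_t)\le\mathcal L(\theta_0)\exp(-b^4t/|V_0|^2).$$

For the next result, note that $\operatorname{conv}\mathcal G$ contains the Clarke subdifferential [5].

**Theorem 4.** *Take $\lfloor n^{9/10}\rfloor$ layers of width $n$, then $1+\lfloor n^{1/4}\rfloor$ layers of width $\lfloor n^{3/5}\rfloor$, and one output, so that $\sum_j1/n_j=O(n^{-1/10})$. Fix $N$. Take any $N$ inputs with labels $y_i\in[0,1]$, and let $\mathcal L=\frac1{2N}\sum_i(f_i-y_i)^2$. With probability at least $1/2-o(1)$:*

1. *Along every solution of $\dot\theta\in-\operatorname{conv}\mathcal G(\theta)$ started at $\theta_0$, all outputs $f_i$ stay negative until time $\exp(n^{1/40})$.*
2. *There is $h_0>0$, depending on the data and on $\theta_0$, such that gradient descent with any step size $h<h_0$ keeps all outputs negative for $\lfloor\exp(n^{1/40})/h\rfloor$ steps.*

These results rest on two statements about the landscape.

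**Theorem 5 (Directions are rigid).** *Let $d\le n^2$ and $n^{-4/5}\le R\le n^{-1/4}$. With probability $1-o(1)$, no $x_j(\theta)$ with $\theta\in\mathbb B_R$ vanishes, and the sets $\mathcal A_j=\{\hat x_j(\theta):\theta\in\mathbb B_R\}$ satisfy*
$$w(\mathcal A_j)\lesssim\sqrt n\,R^{3/4},\qquad\operatorname{diam}\mathcal A_j\lesssim R^{1/2}\qquad\text{for all }j\le d.$$

**Theorem 6 (Lengths are easy to change).** *Let $n^{9/10}\le d\le n^{11/10}$ and $n^{-7/10}\le R\le n^{-2/3}$, and put $k=\lfloor(\sqrt d/R)^{4/13}\rfloor$. With probability $1-o(1)$,*
$$|\partial\mathcal L|(\theta)\ \gtrsim\ \sqrt{dk}\;\big|\langle\nabla\ell(f),f\rangle\big|\qquad\text{for all }\theta\in\mathbb B_R.$$

Homogeneity alone gives Theorem 6 with $k=1$. That would prove failure only for $d\gg n^{4/3}$, where FM2 already occurs. The factor $\sqrt k$ is what brings the depth below $n$.

Theorem 5 is proved in Appendix A, Theorem 6 in Appendix B, and Theorems 3 and 4 in Appendix C.

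## 6 Conclusion

Well-behaved activation lengths at initialization do not ensure that a deep ReLU net starts training. The lengths can collapse afterwards, even when $\sum_j1/n_j\to0$.

The result is asymptotic and its exponents are small, so it is compatible with the experiments of [13] at moderate depth. At constant width we have proved it for one example and for gradient flow in the sense of Definition 2. Data sets and discrete steps are covered only by Theorem 4. We do not treat trainable biases.

We do not expect the exponent $44/45$ to be optimal. If Theorem 6 held with $2/5$ in place of $4/13$, as a heuristic linearization over blocks of layers suggests, failure would begin at depth $n^{8/9}$. We conjecture that this is the true threshold for gradient flow.

## A Proof of Theorem 5

We use Gaussian concentration and the following standard facts [24].

- A He matrix has $\|W\|\le3$ with probability $1-e^{-cn}$.
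- An $L$-Lipschitz map multiplies $w$ by at most $L$ (Sudakov–Fernique).
- For $a\in A$ and a standard Gaussian matrix $G$ with $m$ rows, $\mathbb E\sup_{x\in A}|G(x-a)|\le C(w(A)+\sqrt m\operatorname{diam}A)$ (Chevet).

By concentration, a union $A$ of $M$ sets $A^{(i)}$ satisfies
$$w(A)\le\max_iw(A^{(i)})+C\operatorname{diam}(A)\sqrt{\log M}. \tag{3}$$
We also use the elementary inequality
$$|\hat u-\hat v|^2\le\frac{|u-v|^2}{|u||v|}. \tag{4}$$

### A.1 Orbits

Let $W_1,W_2,\dots$ be independent He matrices. The *orbit* of $a$ is given by $a_0=a$ and $a_i=\sigma(W_ia_{i-1})$. A *$T$-orbit from $A$* is any sequence with
$$x_0\in A,\qquad x_i=\sigma(W_ix_{i-1}+e_i),\qquad\sum_i|e_i|\le T.$$
Let $A_i$ be the set of possible values of $x_i$. It depends only on $W_1,\dots,W_i$.

Over $k$ layers, round each $|e_i|$ up to a multiple $\tau_i$ of $T/k$. We call $(\tau_i)$ a *budget*. It has sum at most $2T$, so there are at most $\binom{3k}{k}\le8^k$ budgets.

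**Lemma 1.** *Let $n^{1/10}\le k\le n^{0.45}$ and fix $a,a'\neq0$. With probability at least $1-e^{-cn/k}$, we have $0.9\le|a_i|/|a|\le1.1$ for all $i\le k$, and $|\hat a_k-\hat a'_k|\le C\log n/k$.*

*Proof.* Put $\delta_i=|\hat a_i-\hat a_i'|$ and
$$X_i=|\sigma(W_i\hat a_{i-1})|^2,\quad X_i'=|\sigma(W_i\hat a'_{i-1})|^2,\quad Y_i=\frac{|\sigma(W_i\hat a_{i-1})-\sigma(W_i\hat a'_{i-1})|^2}{\delta_{i-1}^2}.$$
If some $\delta_i=0$, the claim about directions is trivial. Given the past, each of these variables is an average of $n$ independent variables, each bounded by twice a squared standard Gaussian. Its centered moment generating function at $u$ is therefore at most $e^{Cu^2/n}$ for $|u|\le cn$.

The conditional means of $X_i$ and $X_i'$ are $1$. If $\phi$ is the angle between $a_{i-1}$ and $a'_{i-1}$, the arc-cosine formula [6] shows that $Y_i$ has conditional mean
$$1-\frac{2(\sin\phi-\phi\cos\phi)}{\pi\delta_{i-1}^2}\le1-c\delta_{i-1}.$$
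By Chernoff's bound, the following holds outside an event of probability $e^{-cn/k}$. Each centered variable has absolute value at most $0.01/\sqrt k$, and its sum over any interval of indices has absolute value at most $0.01$.

Since $|\log X-(X-1)|\le(X-1)^2$ for $X\ge1/2$, the claim about lengths follows. By (4), $\delta_i^2\le\delta_{i-1}^2Y_i/\sqrt{X_iX_i'}$. Using $\log Y\le Y-1$, we get
$$\log\delta_k^2\le\log\delta_i^2-c\sum_{j=i}^{k-1}\delta_j+1\qquad(0\le i<k).$$
Hence $\delta_i\ge\delta_k/2$ for every $i$. The case $i=0$ now gives $ck\delta_k/2\le1+2\log(2/\delta_k)$, so $\delta_k\le C\log n/k$. ∎

**Lemma 2.** *Let $n^{1/10}\le k\le n^{0.45}$ and $p=n/k$. With probability at least $1-e^{-p}$, for all $i\le k$,*
$$w(A_i)+\sqrt p\operatorname{diam}A_i\le C\big(w(A)+\sqrt p\operatorname{diam}A+\sqrt n\,T\big).$$

*Proof.* For $b\in B$, put $S(B,b)=\sup_{x\in B}\langle\zeta,x-b\rangle\ge0$. Its $L^p(\zeta)$ norm is comparable, up to absolute constants, to $w(B)+\sqrt p\operatorname{diam}B$. The upper bound is concentration. The lower bound follows from Jensen's inequality and from considering a single far point.

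Fix $a\in A$ and a budget, and let $B_i$ be the set reached under the constraints $|e_j|\le\tau_j$. Let $m_i$ be the $L^p$ norm of $S(B_i,a_i)$ over both $\zeta$ and the matrices. Removing $e_i$ changes $S(B_i,a_i)$ by at most $\tau_i|\zeta|$.

For $x\in B_{i-1}$, write $y=W_ix$ and $y^0=W_ia_{i-1}$. Take independent random signs $\epsilon_\alpha,\epsilon_\alpha'$. Multiply $\zeta_\alpha$ by $\epsilon_\alpha$ and row $\alpha$ of $W_i$ by $\epsilon_\alpha\epsilon_\alpha'$. This preserves their joint law and turns $\langle\zeta,\sigma(y)-\sigma(y^0)\rangle$ into
$$\sum_\alpha\frac{\zeta_\alpha}{2}\Big[\epsilon'_\alpha(y_\alpha-y^0_\alpha)+\epsilon_\alpha(|y_\alpha|-|y_\alpha^0|)\Big].$$

We use the contraction inequality [17, proof of Theorem 4.12]. It states that
$$\mathbb E\,\Phi\big(\sup_t[t_1+\epsilon\varphi(t_2)]\big)\le\mathbb E\,\Phi\big(\sup_t[t_1+\epsilon t_2]\big),$$
where $t$ ranges over a bounded subset of $\mathbb R^2$, $\Phi$ is convex and nondecreasing, and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$. Applied to each $\epsilon_\alpha$ in turn with $\Phi(u)=u_+^p$, it removes the absolute values.

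The resulting process has the law of $\langle W_i^\top D\zeta,x-a_{i-1}\rangle$, where $D$ is diagonal with independent fair $0/1$ entries. The vector $W_i^\top D\zeta$ is distributed as $\sqrt X$ times an independent standard Gaussian vector, where $X=2|D\zeta|^2/n$. Moreover, $\mathbb EX^{p/2}\le\mathbb Ee^{p(X-1)/2}\le e^{Cp^2/n}$. Thus
$$m_i\le e^{Cp/n}m_{i-1}+C\sqrt n\,\tau_i,$$
and so $m_i\le C(m_0+\sqrt nT)$ for $i\le k$. Summing $p$-th powers over budgets costs a factor $8^{k/p}\le8$ in the norm. Markov's inequality and a union bound over $i$ finish the proof. ∎

### A.2 The Wills functional

For $\lambda>0$, define
$$\mathcal W_\lambda(A)=\mathbb E\sup_{x\in A}e^{\lambda\langle\zeta,x\rangle-\lambda^2|x|^2/2}=(2\pi)^{-n/2}\int\sup_{x\in A}e^{-|y-\lambda x|^2/2}\,dy. \tag{5}$$
This functional is monotone in $A$, translation invariant, and subadditive under unions. Translating a point of $A$ to the origin and using concentration gives
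$$\log\mathcal W_\lambda(A)\le\lambda w(A)+\tfrac12\lambda^2\operatorname{diam}(A)^2. \tag{6}$$

**Lemma 3.** *If $\log\mathcal W_\lambda(A)\le H$ with $H\ge2$, then $A$ is a union of at most $3e^H$ sets, each of diameter at most $8\sqrt H/\lambda$ and Gaussian width at most $9H/\lambda$.*

*Proof.* Put $r=4\sqrt H/\lambda$. Suppose $A$ contains $M=\lfloor3e^H\rfloor$ points $a^{(i)}$ at mutual distances greater than $r$. The probability that $\lambda a^{(i)}+\zeta$ is closer to a given other $\lambda a^{(j)}$ than to $\lambda a^{(i)}$ is at most $e^{-\lambda^2r^2/8}=e^{-2H}$. Splitting the integral in (5) into Voronoi regions gives $\mathcal W_\lambda(A)\ge M(1-Me^{-2H})>e^H$, a contradiction.

So $A$ is covered by at most $3e^H$ sets $B=\{x\in A:|x-a|\le r\}$ with $a\in A$. For each of them, translation invariance and Jensen's inequality give $H\ge\lambda w(B)-\lambda^2r^2/2=\lambda w(B)-8H$. ∎

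**Lemma 4.** *Let $G$ be a standard Gaussian $n\times n$ matrix and $g$ a standard Gaussian vector. If $\psi:\mathbb R^n\to\mathbb R$ is $\mu$-Lipschitz and $A\subset\{r_1\le|x|\le r_2\}$, then*
$$\mathbb E\sup_{x\in A}e^{\psi(Gx)}\le\mathcal W_\mu(A)\;\mathbb E\sup_{r_1\le r\le r_2}e^{\psi(rg)}.$$

*Proof.* Gordon's inequality [10] says the following. Let $X_{iu}$ and $Y_{iu}$ be centered Gaussian arrays. Suppose their covariances agree within each row $i$, and those of $X$ are at least those of $Y$ across rows. Then, for any constants $m_{iu}$, $\max_i\min_u(X_{iu}+m_{iu})$ is stochastically dominated by $\max_i\min_u(Y_{iu}+m_{iu})$.

Take $i=(x,y)\in A\times\mathbb R^n$ and $|u|=\mu$, passing to the limit from finite index sets. With independent standard Gaussians $\gamma\in\mathbb R$ and $\zeta\in\mathbb R^n$, put
$$X=\langle u,Gx\rangle+\mu|x|\gamma,\qquad Y=|x|\langle u,g\rangle+\mu\langle\zeta,x\rangle,\qquad m=\psi(y)-\langle u,y\rangle-\tfrac12\mu^2|x|^2.$$
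The difference of covariances is $(\mu^2-\langle u,u'\rangle)(|x||x'|-\langle x,x'\rangle)$. This is nonnegative, and it vanishes when $x=x'$. Since $\sup_y[\psi(y)-\mu|z-y|]=\psi(z)$, we obtain
$$\mathbb E\sup_xe^{\psi(Gx)+\mu|x|\gamma-\mu^2|x|^2/2}\le\mathbb E\sup_xe^{\psi(|x|g)+\mu\langle\zeta,x\rangle-\mu^2|x|^2/2}.$$
On the left, move the expectation over $\gamma$ inside the supremum. On the right, bound the supremum by a product of two independent suprema. ∎

The next lemma is the main estimate. It says that one layer lets us increase the resolution $\lambda$ by a factor of about $1+\eta$, at a cost that is only quadratic in $\eta$. Case (F) is used for forward propagation and case (B) for backpropagation.

**Lemma 5.** *There are constants $c_0,C_0>0$ with the following property. Let $W$ be a He matrix, $A\subset\{r_1\le|x|\le r_2\}$, $\lambda>0$ and $\tau,\eta,\kappa\ge0$. Put $s_i=\lambda r_i\sqrt{2/n}$, and assume $s_2\le n^3$ and $\eta+\kappa\log n\le c_0$. Let $A'$ be the union of the sets $\mathcal T(Wx+e)$ over $x\in A$ and $|e|\le\tau$, in one of two cases.*

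- **(F)** *$\mathcal T(y)=\{\sigma(y)\}$, with $\kappa=0$ and $s_1\ge C_0$.*
- **(B)** *$D$ is a diagonal matrix of independent fair $0/1$ entries, independent of $W$. The set $\mathcal T(y)$ consists of all $D'y$, where $D'$ is diagonal with entries in $[0,1]$ and differs from $D$ in at most $\kappa n$ places.*

*Then*
$$\mathbb E\,\mathcal W_\lambda(A')\le n^C\exp\Big(\lambda\tau\sqrt n+Cn\big[(\eta+\kappa\log n)^2+\kappa s_2\log n\big]\Big)\,\mathcal W_{(1-\eta)\lambda}(A).$$

*Proof.* **Step 1: removing the set $A$.** Put $\omega=(1-\eta)\sqrt{n/2}$ and
$$\Psi(\xi)=\sup_{t\in\mathbb R^n}\ \sup_{z\in\mathcal T(\xi+t)}\Big[\langle\zeta,z\rangle-\tfrac12|z|^2-\omega|t|\Big].$$
This function is finite and $\omega$-Lipschitz. Since $\mathcal T$ is positively homogeneous,
$$\mathcal W_\lambda(A')\le e^{\omega\lambda\tau}\,\mathbb E_\zeta\sup_{x\in A}e^{\Psi(\lambda Wx)}.$$
Apply Lemma 4 with $\mu=(1-\eta)\lambda$, conditionally on $\zeta$ and $D$. This gives
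$$\mathbb E\,\mathcal W_\lambda(A')\le e^{\lambda\tau\sqrt n}\,\mathcal W_{(1-\eta)\lambda}(A)\ \mathbb E\sup_{s_1\le s\le s_2}e^{\Psi(sg)}.$$
The supremum of a function on an interval is at most its average plus its total variation. So the last expectation is at most
$$(1+\omega s_2)\max_{s_1\le s\le s_2}\mathbb E\Big[\Big(1+\sum_\alpha|g_\alpha|\Big)e^{\Psi(sg)}\Big]. \tag{7}$$

**Step 2: separating coordinates.** Fix $s$ and put $\xi=sg$. Let $\rho$ range over $\{1/n,2/n,\dots\}$. Choosing $\rho$ just above $|t|/\omega$ shows that
$$-\omega|t|\le\tfrac14+\max_\rho\Big[-\frac{|t|^2}{2\rho}-\frac{\omega^2\rho}2\Big].$$
As in (5), translating all the vectors $z$ by a fixed vector does not change $\mathbb E_\zeta e^{\Psi(\xi)}$. We subtract $\sigma(\xi)$ in case (F) and $D\xi$ in case (B). In case (B) we also drop the constraint on $D'$. In exchange, we charge $\Lambda=4(s+\rho)\log n$ for each changed entry and add back $\Lambda\kappa n$. The result is
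$$\mathbb E_\zeta e^{\Psi(\xi)}\le e^{1/4}\sum_\rho e^{-\omega^2\rho/2+\Lambda\kappa n}\prod_\alpha\mathbb E_\zeta I_\alpha. \tag{8}$$
The $I_\alpha$ are independent copies of a variable $I\ge1$. In scalar notation,
$$I=\sup\exp\Big(\zeta v-\frac{v^2}2-\frac{t^2}{2\rho}-\Lambda\mathbf 1_{D'\ne D}\Big).$$
In case (F), $v=\sigma(\xi+t)-\sigma(\xi)$, the last term is absent, and the supremum is over $t$. In case (B), $v=D'(\xi+t)-D\xi$, and the supremum is over $t$ and $D'\in[0,1]$.

**Step 3: one coordinate.** Put $\rho_*=\min(\rho,\rho^2)$. We claim that
$$\mathbb EI\le1+\frac\rho4-c\rho_*+\frac Cn,\qquad\mathbb E_\zeta I\le2\sqrt{1+\rho}+|\xi|. \tag{9}$$
Let $q=\frac{\rho\zeta^2}{2(1+\rho)}$, which is the maximum over $v$ of $\zeta v-v^2/2-v^2/(2\rho)$. Then $\mathbb Ee^q=\sqrt{1+\rho}$, and
$$\tfrac12\big(1+\sqrt{1+\rho}\big)\le1+\frac\rho4-c\rho_*. \tag{10}$$

In case (F), $|v|\le|t|$, so $I\le e^q$. If $\xi<0$, then either $v=0$ or $t=v+|\xi|$ with $v>0$. Hence in that case $I\le\max(1,e^{q-\xi^2/(2\rho)})$. The density of $\xi$ is at most $1/s$, so
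$$\mathbb EI\le\tfrac12\big(1+\sqrt{1+\rho}\big)+\frac1s\,\mathbb E\int\big(e^{q-u^2/(2\rho)}-1\big)_+du.$$
For $\rho\le1$, the integral is at most $2\sqrt{2\rho q}\,qe^q\le\rho^2|\zeta|^3e^{\zeta^2/4}$. For $\rho>1$, it is at most $\sqrt{2\pi\rho}\,e^q$. In both cases its mean is at most $C\rho_*$. Since $s\ge C_0$, (9) follows from (10) when $C_0$ is large.

In case (B), the choice $D'=D$ contributes $e^{Dq}$. For any other choice, $|v|\le|\xi|+|t|$. Before the charge $\Lambda$, the exponent is then at most
$$Y:=\frac{\zeta^2}2-\frac{(|\zeta|-|\xi|)_+^2}{2(1+\rho)}\le|\zeta\xi|+\frac{\rho\zeta^2}2\le(s+\rho)\,\frac{\zeta^2+g^2}2.$$
Thus $I\le e^{Dq}+e^{Y-\Lambda}\mathbf 1_{Y>\Lambda}$. Direct integration gives $\mathbb E_\zeta e^Y\le\sqrt{1+\rho}+|\xi|$.

If $s+\rho>1/2$, the second term in the bound for $I$ has mean at most $n^{-4(s+\rho)}(1+\rho+s)\le C/n$. If $s+\rho\le1/2$, its mean is at most $2n^{-4}$, because $(\zeta^2+g^2)/2$ is a standard exponential variable. Together with (10), this proves (9).

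**Step 4: summing over $\rho$.** We have $\omega^2/2\ge(1-2\eta)n/4$. By (8) and (9), the expectation in (7) is at most
$$Cn\sum_\rho(1+\rho+s)\exp\Big(n\Big[\frac{\eta\rho}2+4\kappa(s+\rho)\log n-c\rho_*\Big]\Big).$$
Put $\eta'=\eta+\kappa\log n$. If $c_0$ is small, then $4\eta'\rho-c\rho_*/2\le C\eta'^2$ for all $\rho$. Finally, $\sum_\rho(1+\rho+s)e^{-cn\rho_*/2}\le n^C$. ∎

### A.3 Compression into cells

A *window* consists of $K+2k$ consecutive layers, where $K$ is any integer between $k\log^3n$ and $3k\log^3n$.

**Lemma 6.** *Let $n^{1/10}\le k\le n^{2/5}$. Let $A$ be a set of unit vectors with $\operatorname{sz}(A)\le k^{-1.01}$, and let $n^{-2}\le T\le k^{-1.01}$. With probability at least $1-e^{-\sqrt n}$, the following hold.*

*(a) Throughout the window, all $T$-orbits from $A$ have length in $[1/2,2]$.*

*(b) The set $A_K$ is a union of at most $\exp(Cn/(k\log n))$ cells, determined by $W_1,\dots,W_K$. For each cell $B$, the sets $B_i$ reached from it by $T$-orbits through the next $i$ layers satisfy*
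$$w(B_i)\lesssim\sqrt n\,T,\qquad\operatorname{diam}B_i\lesssim\sqrt k\,T\qquad(0\le i\le2k).$$

*(c) The set $A^+=\{\hat x:x\in A_{K+2k}\}$ satisfies*
$$\operatorname{diam}A^+\lesssim\sqrt k\,T+1/k,\qquad\operatorname{sz}(A^+)\lesssim T+k^{-3/2}.$$

*Proof.* (a) Lemma 2, applied over the whole window, gives
$$\operatorname{diam}A_i\lesssim\sqrt k\,(\operatorname{sz}(A)+T)+\sqrt{\operatorname{sz}(A)},$$
so $\operatorname{diam}A_i=o(1)$. Lemma 1 controls the length of one orbit, and (a) follows.

(b) Put
$$H_0=\frac{n}{k\log n},\qquad\lambda=\frac{H_0}{\sqrt n\,T},\qquad\lambda_0=2C_0\sqrt n.$$
The assumptions give $1\le\lambda/\lambda_0\le n^2$. Define $\eta$ by $(1-\eta)^K=\lambda_0/\lambda$, so that $\eta\le2\log n/K$.

Fix a budget for the first $K$ layers, and discard orbits whose length leaves $[1/2,2]$. At layer $i$, apply Lemma 5(F) with resolution $(1-\eta)^{K-i}\lambda$. Then sum over budgets and apply (6) to $A$ at resolution $\lambda_0$. The set $\tilde A_K$ of surviving endpoints satisfies
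$$\log\mathbb E\,\mathcal W_\lambda(\tilde A_K)\le CK\log n+2\lambda\sqrt n\,T+CKn\eta^2+Cn\operatorname{sz}(A)\le CH_0.$$
On the event (a), $\tilde A_K=A_K$. By Markov's inequality, $\log\mathcal W_\lambda(A_K)\le CH_0$ outside a further event of probability $e^{-H_0}$.

Lemma 3 now gives at most $e^{CH_0}$ cells, each of width at most $C\sqrt nT$ and diameter at most $C\sqrt{k\log n}\,T$. Apply Lemma 2 to each cell and the last $2k$ matrices. A union bound is valid because $H_0=o(n/k)$.

(c) Choose a center in each cell, and apply Lemma 1 to all pairs of centers. After the last $2k$ layers, their directions are within $C\log n/k$ of each other. By (4), normalization is 2-Lipschitz on $\{|x|\ge1/2\}$. Together with (b), this gives the diameter bound. Then (3) gives
$$w(A^+)\lesssim\sqrt n\,T+(\sqrt k\,T+1/k)\sqrt{n/k}.$$
The bound on the size follows, since $kT^2\le T$. ∎

*Proof of Theorem 5.* Take $k=\lfloor R^{-1/2}\rfloor$, any admissible $K$, and $T=2R\sqrt{K+2k}$. Then $T\lesssim R^{3/4}$.

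Write the hidden weights of $\theta\in\mathbb B_R$ as $W_j+U_j$, where $W_j$ is the initial value. In any window, rescale the activations so that they enter with length one. They follow the recursion for orbits, with $e_i=U_ix_{i-1}$. By Cauchy–Schwarz, $2\sum_i\|U_i\|\le T$ over the window. So if all $T$-orbits have length at most $2$, induction on $i$ shows that the activations form a $T$-orbit.

For $j\le K+2k$, the theorem follows from Lemmas 1 and 2 applied to the single point $\hat x_0$. Now suppose it holds at layer $j$. Then $\operatorname{sz}(\mathcal A_j)\lesssim k^{-3/2}$, and $\mathcal A_j$ is independent of the later matrices. Lemma 6 gives the theorem at layer $j+K+2k$. The bounds in Lemma 6(c) do not depend on $\operatorname{sz}(A)$, so the logarithmic factors do not accumulate. A union bound over $j\le n^2$ completes the proof. ∎

## B Proof of Theorem 6

We show that few gates change within a cell. We then show that this forces a backpropagated vector to be nearly orthogonal to the pre-activations. Homogeneity fixes their inner product, so the backpropagated vector must be long.

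**Lemma 7.** *Let $W$ be a He matrix, and let $a\in B$ with $|a|\ge1/2$. Suppose that $\kappa>0$ satisfies*
$$\frac{w(B)}{\sqrt n}+T\le\frac{\kappa^{3/2}}{\log n},\qquad\operatorname{diam}B\le\frac{\kappa}{\log n}.$$
*Let $F$ be the maximum, over $x\in B$ and $|e|\le T$, of the number of indices $\alpha$ with $(Wa)_\alpha(Wx+e)_\alpha\le0$. Then $\mathbb P(F\ge m)\le2e^{-m}$ for every integer $m\ge\kappa n$.*

*Proof.* We may assume $m\le n$. If $F\ge m$, there are $x$, $e$ and a set $S$ of $m$ coordinates such that
$$|(Wa)_S|\le|(W(x-a))_S|+T. \tag{11}$$

For a small constant $c_1$, the probability that at least $m/2$ out of $n$ standard Gaussians lie in $[-c_1m/n,c_1m/n]$ is at most $(2ec_1)^{m/2}\le e^{-m}$. Outside this event, the left side of (11) is at least $c(m/n)^{3/2}$ for every $S$.

Now use Chevet's inequality, concentration, and a union bound over the at most $n^m$ sets $S$. With probability at least $1-e^{-m}$, the right side of (11) is always at most
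$$Cn^{-1/2}\big(w(B)+\sqrt{m\log n}\operatorname{diam}B\big)+T=o\big((m/n)^{3/2}\big).$$
On these two events, (11) is impossible. ∎

**Lemma 8.** *Let $n^{1/10}\le k\le n^{2/5}$, $1\le Q\le\sqrt k$ and $0<|a|\le2$. Let $D_i$ be the diagonal matrix indicating the positive coordinates of $W_ia_{i-1}$, with zero coordinates decided by fair coins. With probability at least $1-e^{-n/k}$, the following holds.*

*Suppose $b_i=D_i'(W_{i+1}^\top b_{i+1}+e_i)$ for $1\le i<k$, where $D_i'$ is diagonal with entries in $[0,1]$ and differs from $D_i$ in $\kappa_in$ places. Suppose also that*
$$|b_1|\le1,\qquad\sum_{i\le k}|b_i|^2\le k,\qquad\sum_i|e_i|\le k^{-1/2},\qquad\sum_i\kappa_i^2\le\frac{Q^2}{k^2}.$$
*Then $|\langle b_1,W_1a\rangle|\le CQ\log^2n/\sqrt k$.*

*Proof.* We first make the gates independent of the weights, as in [11]. Let $\Sigma_0=I$, let $\Sigma_1,\dots,\Sigma_k$ be independent diagonal matrices of random signs, and put $\tilde W_i=\Sigma_iW_i\Sigma_{i-1}$. Given the earlier layers, $\tilde W_i$ is a He matrix independent of $\Sigma_i$. Since $W_ia_{i-1}=\Sigma_i\tilde W_i\Sigma_{i-1}a_{i-1}$, the matrix $D_i$ is uniform even when $\tilde W_i$ is also given. Hence all the $\tilde W_i$ and $D_i$ are independent.

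The vectors $\Sigma_ib_i$ satisfy the same hypotheses with $\tilde W_i$ in place of $W_i$, and $\langle b_1,W_1a\rangle=\langle\Sigma_1b_1,\tilde W_1a\rangle$. We may therefore assume that the $W_i$ and $D_i$ are all independent. The set $\mathcal C$ of admissible $b_1$ is then independent of $W_1$.

Fix the numbers $r_i=\lceil|b_i|\rceil$, the numbers $\kappa_i$, and a budget for the $e_i$. There are at most $n^{Ck}$ choices, and $\sum_i r_i^2\le4k$. Put
$$\eta=\frac{4\log n}{k},\qquad\lambda_i=(1-\eta)^{i-1}\sqrt{n/k}.$$
Start from the ball $\{|b_k|\le r_k\}$. Since $\lambda_k\le n^{-2}$, (6) shows that this ball has $\log\mathcal W_{\lambda_k}\le1$.

For $i=k-1,\dots,1$, apply Lemma 5(B) at resolution $\lambda_i$ to the matrices $W_{i+1}^\top$ and $D_i$, and intersect the resulting set with the ball of radius $r_i$. At step $i$ we have $s_2\le r_{i+1}\sqrt{2/k}$. By Cauchy–Schwarz, $\sum_i\kappa_ir_{i+1}\sqrt{2/k}\le3Q/k$. Summing over the choices gives
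$$\log\mathbb E\,\mathcal W_{\lambda_1}(\mathcal C)\le Ck\log n+\frac{2n}k+Cn\Big(\frac{\log^2n}k+\frac{Q^2\log^2n}{k^2}+\frac{Q\log n}k\Big)\le\frac{CQn\log^2n}k.$$

Write $W_1a=|a|\sqrt{2/n}\,\zeta$, where $\zeta$ is standard Gaussian and independent of $\mathcal C$. By (5) and Markov's inequality, with probability at least $1-e^{-n/k}$,
$$\lambda_1\langle\zeta,b_1\rangle-\tfrac12\lambda_1^2|b_1|^2\le\frac{CQn\log^2n}{k}\qquad\text{for all }b_1\in\mathcal C.$$
Since $|b_1|\le1$ and $\mathcal C=-\mathcal C$, the claim follows. ∎

*Proof of Theorem 6.* The assumptions give $n^{1/3}\le k\le n^{2/5}$. Take $J=\lfloor d/(K+2k)\rfloor$ disjoint windows, and put
$$T=2R\sqrt{2(K+2k)/J},\qquad\text{so that}\qquad n^{-2}\le T\lesssim kR/\sqrt d\le k^{-9/4}.$$

**The good event.** By Theorem 5, the set $\mathcal A_j$ entering each window has size $\lesssim n^{-1/2}$. So Lemma 6 applies to every window.

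Fix a window and condition on all matrices before its last $2k$. Number those last layers $1,\dots,2k$. Fix a cell $B$, a center $a\in B$, and the orbit $a_i$ of $a$. This orbit continues a $T$-orbit, so $1/2\le|a_i|\le2$ on the event of Lemma 6(a).

On the event of Lemma 6(b), we have $w(B_i)/\sqrt n\lesssim k^{-9/4}$ and $\operatorname{diam}B_i\lesssim k^{-7/4}$. Thus the hypotheses of Lemma 7 hold with $\kappa=k^{-3/2}\log^Cn$. Let $F_i$ be the count of Lemma 7 for $B_{i-1}$, $a_{i-1}$ and $W_i$, set to zero if those hypotheses fail. Then
$$\mathbb E\big[e^{(F_i-\kappa n)_+/2}\,\big|\,W_1,\dots,W_{i-1}\big]\le C.$$
Hence $\sum_i(F_i-\kappa n)_+\le n/k$, except with probability $C^{2k}e^{-n/(2k)}$. It follows that
$$\sum_{i\le2k}(F_i/n)^2\le4k\kappa^2+\frac2{k^2}\le\frac{Q^2}{k^2},\qquad Q=\log^Cn. \tag{12}$$

For each $i\le k$, we also apply Lemma 8, with this $Q$, to the point $a_{i-1}$ and the layers $i,\dots,i+k-1$. All of these events fail with probability at most $e^{-cn/k}$, and there are $e^{o(n/k)}$ cells. So with probability $1-o(1)$ they hold for every cell of every window. We may also assume that all $\|W_j\|\le3$.

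**The gradient in one window.** Let $\theta\in\mathbb B_R$ have hidden weights $W_j+U_j$, and take any element of $\mathcal G(\theta)$. Let $D_j'$ be its gates, and let $b_j$ be the vector it backpropagates to the pre-activations of layer $j$. Its block in layer $j$ is $b_jx_{j-1}^\top$, and
$$b_j=D_j'(W_{j+1}+U_{j+1})^\top b_{j+1}.$$
Since $x_j=D_j'(W_j+U_j)x_{j-1}$, downward induction gives
$$\langle b_j,(W_j+U_j)x_{j-1}\rangle=\langle\nabla\ell(f),f\rangle=:E\qquad\text{for all }j. \tag{13}$$
We may assume $E\ne0$.

At least half of the windows have $\sum|U_j|^2\le2R^2/J$, and hence $2\sum\|U_j\|\le T$. Fix such a window. Divide its activations by their entering length, and multiply the $b_j$ by the same number. This changes neither $E$ nor the gradient blocks. As in the proof of Theorem 5, the activations now form a $T$-orbit, which passes through some cell. Use the numbering and the center orbit of that cell.

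Put $\nu^2=k^{-1}\sum_{i\le2k}|b_i|^2$, and choose $i\le k$ with $|b_i|\le\nu$. The vectors $b_i/\nu,\dots,b_{i+k-1}/\nu$ satisfy the hypotheses of Lemma 8. Indeed, (12) bounds the changed gates, and the errors $U_{j+1}^\top b_{j+1}/\nu$ have total length at most $\sqrt k\,T\le k^{-1/2}$. By (13),
$$\frac{|E|}\nu\le\big|\langle b_i/\nu,W_ia_{i-1}\rangle\big|+3\operatorname{diam}B_{i-1}+T\lesssim k^{-1/2}.$$
The activations have length at least $1/2$. So this window contributes at least $k\nu^2/4\gtrsim k^2E^2$ to the squared norm of the gradient. There are at least $J/2\gtrsim d/k$ such windows, which proves the theorem. ∎

## C Proofs of Theorems 3 and 4

Let $\Delta(\theta)$ be $\mathcal L(\theta)$ minus the loss of the zero function. The initial outputs have bounded second moments, so $\Delta(\theta_0)\le n$ with probability $1-o(1)$.

**Lemma 9.** *Suppose $\Delta>0$ on $\mathbb B_R$. Suppose a locally absolutely continuous curve from $\theta_0$ satisfies*
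$$-\dot\Delta\ge\tfrac12|\dot\theta|^2+\tfrac12\Gamma^2\Delta^2$$
*almost everywhere while it is in $\mathbb B_R$. Then it needs time at least $R^2e^{\Gamma R/2}/(8\Delta(\theta_0))$ to reach the boundary. Until it does so, $\Delta(\theta_t)\le2/(\Gamma^2t)$.*

*Proof.* We have $-\dot\Delta\ge\Gamma\Delta|\dot\theta|$. So $\Delta\le\Delta(\theta_0)e^{-\Gamma R/2}$ when the curve first reaches distance $R/2$. Suppose it reaches the boundary after a further time $t$. By Cauchy–Schwarz over that period, and since $\Delta>0$,
$$R^2/4\le t\int|\dot\theta|^2\le2t\,\Delta(\theta_0)e^{-\Gamma R/2}.$$
The last claim follows from $\frac d{dt}(1/\Delta)\ge\Gamma^2/2$. ∎

*Proof of Theorem 3.* The range of $d$ forces $\varepsilon<1/8$. Take $R=n^{-2/3-\varepsilon/20}$, so that Theorems 5 and 6 both apply. Theorem 5 gives $w(\mathcal A_d)\lesssim n^{-3\varepsilon/80}$.

Write $V_0^\top\nabla\ell(0)=|\nabla\ell(0)|\sqrt{2/n}\,\zeta$. The standard Gaussian vector $\zeta$ is independent of the hidden layers. With probability $1/2-o(1)$, we have $\langle\zeta,\hat x_d(\theta_0)\rangle\ge1/\log n$. By Markov's inequality, with probability $1-o(1)$, the function $\langle\zeta,\cdot\rangle$ varies by $o(1/\log n)$ over $\mathcal A_d$. The output layer moves by at most $R$, and $\sqrt nR=o(1/\log n)$. Convexity of $\ell$ therefore gives, throughout $\mathbb B_R$,
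$$\Delta\ge\langle\nabla\ell(0),f\rangle\ge\frac{|\nabla\ell(0)|\sqrt{M_d}}{\log n}>0. \tag{14}$$

Convexity also gives $\langle\nabla\ell(f),f\rangle\ge\Delta$. So by Theorem 6, $|\partial\mathcal L|\ge\Gamma\Delta$ on $\mathbb B_R$, where
$$\Gamma R\gtrsim R\sqrt d\,(\sqrt d/R)^{2/13}=d^{15/26}R^{11/13}\ge n^{15\varepsilon/26-11\varepsilon/260}=n^{139\varepsilon/260}.$$
Here we used $\frac{44}{45}\cdot\frac{15}{26}=\frac23\cdot\frac{11}{13}$. Since $139/260>1/2$, (1) and Lemma 9 keep every gradient flow in $\mathbb B_R$ until time $\exp(n^{\varepsilon/2})$. Combining (14) with $\Delta\le2/(\Gamma^2t)$ gives $M_d\le t^{-2}$.

For the converse, the loss is nonincreasing, so $f$ moves monotonically from $f_0$ towards $1$. In particular, $f\ge b$. The output layer alone gives
$$|\partial\mathcal L|\ge|f-1||x_d|\ge|f-1|f/|V|.$$
By (1), $|f-1||\dot f|\ge|\partial\mathcal L||\dot\theta|$. Hence $|\dot V|/|V|\le|\dot f|/f$ as long as $f\ne1$, and so $|V|\le|V_0|/b$. Using (1) again gives $-\dot{\mathcal L}\ge b^4\mathcal L/|V_0|^2$. ∎

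*Proof of Theorem 4.* Put $m=\lfloor n^{3/5}\rfloor$ and $R=m^{-7/10}$, which is of order $n^{-0.42}$. All statements below hold with probability $1-o(1)$, except the one about the sign.

**The wide layers.** Let $A$ be the set of directions in the last wide layer, over all $N$ inputs and all $\theta\in\mathbb B_R$. Apply Theorem 5 to each input. Apply Lemma 1 to each pair of inputs, over the last $\lfloor n^{2/5}\rfloor$ wide layers. With (3), this gives
$$w(A)\lesssim n^{0.185},\qquad\operatorname{diam}A\lesssim n^{-0.21}.$$

**The first narrow layer.** Multiply this layer by $\sqrt{n/m}$, which does not affect directions. Its initial matrix $W'$ then has variance $2/m$, and its perturbation has norm at most $R\sqrt{n/m}\le Cn^{-0.22}$. We have $\mathbb Ew(W'A)\le\sqrt2\,w(A)$. By Chevet's inequality,
$$\mathbb E\operatorname{diam}(W'A)\le C\big(w(A)/\sqrt m+\operatorname{diam}A\big)\lesssim n^{-0.115}.$$
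For a fixed $a\in A$, we have $|\sigma(W'a)|=1+o(1)$. By Markov's inequality and (4), the set of directions in this layer has size at most $m^{-0.19}$ as a subset of $\mathbb R^m$.

**The remaining layers.** Apply Lemma 6 at width $m$, with $T=2R\sqrt{K+2k}$ in each window.

- One window with $k=\lfloor m^{0.18}\rfloor$ reduces the size to $\lesssim m^{-0.27}$.
- One window with $k=\lfloor m^{0.26}\rfloor$ then reduces it to $\lesssim m^{-0.39}$.
- The other layers can be tiled by windows with $k=\lfloor m^{0.35}\rfloor$, using the freedom in $K$. After each of these, the size is $\lesssim m^{-0.525}$.

The final set of directions thus has Gaussian width $\lesssim m^{-0.025}$. Also $\sqrt mR=m^{-0.2}$. The argument for (14) now shows that, with probability $1/2-o(1)$, all the $f_i$ are negative throughout $\mathbb B_R$. On this event,
$$0<\Delta\le E:=\frac1N\sum_i(f_i-y_i)f_i.$$

**The flow.** Let $\theta\in\mathbb B_R$ and $G\in\operatorname{conv}\mathcal G(\theta)$. The block of $G$ in a wide layer has rank at most $N$, since its rows lie in the span of the $N$ incoming activation vectors. By (13), its inner product with the current weight matrix is $E$. That matrix has operator norm at most $4$, so the block has Frobenius norm at least $E/(4\sqrt N)$. Hence
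$$|G|\ge\Gamma\Delta,\qquad\Gamma=\tfrac14\sqrt{\lfloor n^{9/10}\rfloor/N},\qquad\Gamma R\ge cn^{0.03}/\sqrt N.$$
By (2), every solution of the inclusion has $-\dot\Delta=|\dot\theta|^2$. So Lemma 9 applies, and the solution stays in the interior of $\mathbb B_R$ through time $\exp(n^{1/40})$. This proves the first claim.

**Gradient descent.** The map $\operatorname{conv}\mathcal G$ is upper semicontinuous, with compact convex values. Stop the piecewise linear interpolations of gradient descent when they reach the boundary of $\mathbb B_R$. They are uniformly Lipschitz. By the convergence theorem for differential inclusions [3, §1.4], their uniform limits as $h\to0$ solve the inclusion up to the limiting stopping time. If the second claim failed along a sequence $h\to0$, some solution would therefore reach the boundary by time $\exp(n^{1/40})$. We have just shown that this is impossible. ∎
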